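# Teaching a given manifold from sample points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A teacher picks finitely many points on a manifold, and a learner forms the union of equal balls around them. Wang, Givchi and Shafto bound by $49g+2$ the number of points needed to convey a surface of genus $g$, provided that the teacher may also choose its shape. We study the case where the shape is given. Every sphere of dimension $k$, however it is embedded in Euclidean space, can be taught with exactly $k+2$ points. In contrast, for every sufficiently large genus there is no bound in terms of the genus. The worst case in $\mathbb R^3$ is of order $\text{area}/\text{reach}^2$, so the best teacher may save only a logarithmic factor over random sampling.

## 1 Introduction

A learner who reconstructs a manifold from random data needs a sample whose size depends on the geometry, through the volume and the reach [NSW]. A teacher can choose the data. If only the topology is to be conveyed, one may hope that only the topology determines the cost.

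Wang, Givchi and Shafto [WGS] formalized this setting with two teaching numbers. In the first, the teacher may replace the manifold by any convenient one of the same homotopy type. Their bound of $49g+2$ points for surfaces is of this kind. In the second, the points must lie on the given manifold. They suggest that the reach then limits the teacher, even for closed curves, and this motivates their teaching by demonstrations. They prove no lower bound in terms of the reach.

Our goal is to decide whether geometry really limits the teacher. The question is not one of covering. The learner's balls need not cover the manifold or resemble it, so the teacher may use a small part of it to build an unrelated copy of its homotopy type.

The answer depends on the topology. For spheres, including all closed curves, geometry imposes no cost (Proposition 3.2). For surfaces of any genus above an absolute constant $g_0$, it can impose the full cost of a dense sample (Proposition 3.7). We do not estimate $g_0$, and the genera $1\le g<g_0$ remain open.

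Sec. 2 fixes notation. Sec. 3 treats spheres and then surfaces, and Sec. 4 concludes. Appendix A proves a geometric lemma.

## 2 Preliminaries

For a finite set $\mathcal D\subset\mathbb R^d$, the **learned space** $U=U_\epsilon(\mathcal D)$ is the union of the open balls $B(p,\epsilon)$, $p\in\mathcal D$. Following [WGS], $\mathcal D\subset\mathcal M$ is a **teaching set** for $\mathcal M$ if $U_\epsilon(\mathcal D)$ is homotopy equivalent to $\mathcal M$ for some $\epsilon$. The **minimal teaching number** $N(\mathcal M)$ is the least size of a teaching set. Coefficients are rational unless stated otherwise, and constants in $O(\cdot)$ are absolute.

Let $\rho(\sigma)$ be the radius of the smallest closed ball containing $\sigma$; this ball is unique. The **Čech complex** $K=K_\epsilon(\mathcal D)$ consists of the sets $\sigma\subset\mathcal D$ with $\rho(\sigma)<\epsilon$. By the nerve theorem [Hat, §4.G], a partition of unity $(\varphi_p)$ subordinate to the balls gives a homotopy equivalence $U\to K$. Closed balls produce the same family of complexes as $\epsilon$ varies, and hence the same teaching number.

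The **shadow** $X$ is the union of the convex hulls of the simplices of $K$. If $\sigma\subset\mathcal D\cap B(x,\epsilon)$ is nonempty, every $v\in\operatorname{conv}(\sigma\cup\{x\})$ satisfies $|v-p|\le|x-p|$ for some $p\in\sigma$. Otherwise $v\neq x$ and $2(v-x)\cdot(p-x)<|v-x|^2$ for all $p\in\sigma\cup\{x\}$, and averaging gives a contradiction. Therefore $X\subset U$, and $x\mapsto\sum\varphi_p(x)p\in X$ is homotopic to the identity of $U$ along straight lines. In particular the linear map $K\to U$ is a homotopy equivalence. We use it to identify homology groups.

For $d=3$, put $F=\mathbb R^3\setminus U$. A **void** is a bounded component $\Omega$ of $F$. The boundary of a small polyhedral neighborhood of $\Omega$ is a 2-cycle $z_\Omega$ in $U$, with winding number $1$ about $\Omega$ and $0$ about the rest of $F$. By Alexander duality these cycles form a basis of $H_2(U)$. Since $z_\Omega$ can be pushed within $U$ into the shadow,

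$$\text{every path from }\Omega\text{ to }F\setminus\Omega\text{ meets }X.\tag{1}$$

Unless stated otherwise, a **surface** is smooth, closed, connected and embedded in $\mathbb R^3$. Let $\tau$ be its **reach** [Fed] and $n$ its outward unit normal. The open balls of radius $\tau$ centered at $p\pm\tau n(p)$ lie on opposite sides of the surface. This gives, for $p,q\in\mathcal M$,

$$|(q-p)\cdot n(p)|\le\frac{|p-q|^2}{2\tau},\qquad |n(p)-n(q)|\le\frac{|p-q|}{\tau}.\tag{2}$$

For $\epsilon<\tau$, the points at distance greater than $\epsilon$ from $\mathcal M$ form exactly two components, one on each side.

## 3 Geometry and manifold teaching

### 3.1 Sphere teaching from sample points

A finite set is **well-centered** if it is affinely independent and its circumcenter lies in the relative interior of its convex hull. Single points count as well-centered. A ball containing $\sigma$ is the smallest one exactly when its center lies in the convex hull of the points of $\sigma$ on its boundary. So, by Carathéodory's theorem, every finite set has a well-centered subset with the same smallest ball.

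**Example 3.1.** Let $\sigma$ be a well-centered set of $k+2$ points, such as the vertices of an acute triangle. Every proper subset has a strictly smaller enclosing ball. For $\epsilon=\rho(\sigma)$, the Čech complex is thus the boundary of a $(k+1)$-simplex, and $U_\epsilon(\sigma)\simeq S^k$.

Teaching a sphere is therefore a problem about inscribed simplices. Equilateral triangles are inscribed in all planar Jordan curves [Mey], and in space curves with a smooth point [GR]. Simplices of prescribed shape have been found in various classes of smooth hypersurfaces [Gro, Hau, CDM]. We need less control of the shape, and in return need no assumption on smoothness or codimension. The proof uses the grouping of Čech simplices by their smallest balls, due to Bauer and Edelsbrunner [BE]. General position may be unattainable inside $\mathcal M$, but enough of it can be attained.

**Proposition 3.2.** *Let $\mathcal M\subset\mathbb R^d$ be homeomorphic to a closed $k$-manifold, $k\ge1$. Then $\mathcal M$ contains a well-centered set of $k+2$ points. If $\mathcal M$ is homotopy equivalent to $S^k$, then $N(\mathcal M)=k+2$.*

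*Proof.* The second statement follows from the first and Example 3.1, since a complex on at most $k+1$ vertices has $H_k=0$.

Suppose that the first statement fails. A well-centered simplex has a well-centered facet: a boundary point nearest to the circumcenter lies in the relative interior of a facet and is the circumcenter of that facet. Hence every well-centered subset of $\mathcal M$ has at most $k+1$ points.

The set $\mathcal M$ is a retract of a neighborhood $V$ [Hat, Theorem A.7]. Choose $\epsilon$ and $\mathcal D=\{p_1,\dots,p_l\}\subset\mathcal M$ with $\mathcal M\subset U_\epsilon(\mathcal D)$ and with the $\epsilon$-neighborhood of $\mathcal M$ inside $V$. Then

$$H_k(K_\epsilon(\mathcal D);\mathbb Z/2)\ne0,\tag{3}$$

and this remains true after small movements of the points within $\mathcal M$.

We move them so that distinct well-centered subsets have distinct smallest balls. For index sets $I\ne J$ of size at most $k+1$, let $Z_{IJ}\subset\mathcal M^l$ consist of the tuples for which both subsets are well-centered with the same smallest ball. This is a relatively closed subset of an open set, so it is nowhere dense if its interior is empty.

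To see that the interior is empty, assume without loss of generality that $i\in I\setminus J$, and move $p_i$ alone. The ball and its center $c$ are fixed by $J$. If $|I|=1$, then $p_i$ cannot move without leaving $Z_{IJ}$. Otherwise $c$ is not in the affine hull of the other points indexed by $I$. So $p_i$ must stay in the affine hull of $c$ and those points, and on the boundary of the ball. This confines $p_i$ to a sphere of dimension $|I|-2\le k-1$. By invariance of domain, such a sphere contains no nonempty open subset of $\mathcal M$. We may therefore avoid all the $Z_{IJ}$.

Now let $\beta$ be the smallest ball of some subset of $\mathcal D$, and let $s$ be the unique well-centered subset with smallest ball $\beta$. The subsets with smallest ball $\beta$ are exactly those $\sigma$ with $s\subset\sigma\subset\mathcal D\cap\beta$. Any other face of such a $\sigma$ has strictly smaller radius.

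Build the full simplex on $\mathcal D$ by adding these families in order of radius. If $s=\mathcal D\cap\beta$, the step attaches one cell of dimension at most $k$. Otherwise choose $v\in(\mathcal D\cap\beta)\setminus s$. Pairing each $\sigma\not\ni v$ with $\sigma\cup\{v\}$ shows that the step is the reverse of a collapse. Every step is thus injective on $H_k$. One stage is $K_\epsilon(\mathcal D)$ and the last is contractible, which contradicts (3). $\Box$

**Remark 3.3.** Remark 3.5 of [WGS] raises the possibility of a closed curve with no teaching set of three points. Under the definition above there is no such curve.

Geometry is also no obstacle for a smooth compact connected surface with nonempty boundary, which is homotopy equivalent to a wedge of $r$ circles. Take the $r+2$ vertices of a strip of $r$ equilateral triangles of small side $s$ in a tangent plane. Project them to the surface and use $\epsilon=0.55s$.

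### 3.2 Surface teaching from sample points

Niyogi, Smale and Weinberger [NSW, Proposition 3.1] proved that $U_\epsilon(\mathcal D)\simeq\mathcal M$ whenever $\mathcal D\subset\mathcal M$ is $\epsilon/2$-dense and $\epsilon<\sqrt{3/5}\,\tau$. Suppose that $\operatorname{area}(\mathcal M)/\tau^2\le\Lambda$. A maximal $\tau/4$-separated set then has $O(\Lambda)$ points [NSW, Lemma 5.3], so $N(\mathcal M)=O(\Lambda)$. Their Theorem 3.1 shows that $O(\Lambda\log\Lambda)$ uniformly random points suffice with probability at least $0.99$.

Lower bounds are known for random samples [BRSW], and for density conditions that must work for every sample [Att]. Neither kind constrains the best sample. The following example shows the difficulty.

**Example 3.4.** Let $\mathcal M$ and $\mathcal M'$ have the same genus, and let $\mathcal D'$ be a teaching set for $\mathcal M'$. Place a shrunken copy of $\mathcal D'$ in a tiny ball meeting $\mathcal M$. An isotopy supported in that ball makes $\mathcal M$ pass through all of these points. So every surface is within an arbitrarily small displacement of one that is as easy to teach as its genus permits.

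A lower bound must exclude such imitations at every place and scale. We cannot do this by counting holes, because unit balls in a bounded region of $\mathbb R^3$ can create arbitrarily many [EP]. We use the cup product, which Karoubi and Weibel [KW] used to bound the size of good covers of surfaces. We combine it with the snapping of nearby points used in [EKK].

For $\mathcal D'\subset\mathcal D$, choose a maximal $\epsilon/10$-separated subset $E\subset\mathcal D'$, and let $G(\mathcal D')$ be the 1-skeleton of $K_\epsilon(E)$. By packing, $O(1)$ edges of this graph have an endpoint in any given ball of radius $\epsilon$.

**Lemma 3.5.** *Let $U=U_\epsilon(\mathcal D)\subset\mathbb R^3$ be homotopy equivalent to a surface of genus $g$, so that it has exactly one void $\Omega$.*

*(a) The cycles of $G(\mathcal D)$ span a subspace of $H_1(U)$ of dimension at least $g$.*

*(b) If $\Omega$ can be covered by $m$ balls of radius $\epsilon$, then $g=O(m)$.*

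*Proof.* Let $\mathcal D'\subset\mathcal D$ be any subset for which $H_2(U_\epsilon(\mathcal D'))\to H_2(U)$ is onto, and put $K'=K_\epsilon(\mathcal D')$. We prove (a) with $G(\mathcal D')$ in place of $G(\mathcal D)$.

Call an edge of $K'$ *short* if its length is at most $\sqrt3\,\epsilon$. Every triangle of $K'$ has a short edge, since two of its vertices subtend an angle of at most $120^\circ$ at the center of its smallest ball.

Let $s(p)$ be a point of $E$ nearest to $p$. If $pq$ is short, then $p,q,s(p),s(q)$ lie within $(\sqrt3/2+1/10)\epsilon<\epsilon$ of the midpoint of $pq$, and so span a simplex. Hence every cycle of short edges is homologous in $K'$ to a cycle of $G(\mathcal D')$.

Let $W\subset H^1(U)$ consist of the classes vanishing on all cycles of $G(\mathcal D')$, and let $\alpha,\alpha'\in W$. Their restrictions to the graph of short edges are trivial. After subtracting coboundaries, we may represent them on $K'$ by cocycles $f,f'$ that vanish on each short edge.

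On a triangle, the 1-cocycles vanishing on a given edge form a one-dimensional space. So $f$ and $f'$ are proportional on each triangle, and $f\smile f'=f'\smile f$ as cochains. Since the cup product on $H^1$ is skew-symmetric, $\alpha\smile\alpha'$ restricts to zero on $K'$. Restriction is injective on $H^2$ by the choice of $\mathcal D'$, so $\alpha\smile\alpha'=0$.

The cup product on $H^1(U)\cong\mathbb Q^{2g}$ is nondegenerate. Therefore $\dim W\le g$, and the cycles of $G(\mathcal D')$ span a space of dimension at least $g$.

Taking $\mathcal D'=\mathcal D$ gives (a). For (b), take the points within $2\epsilon$ of $\Omega$. Their balls cover $z_\Omega$, and $G(\mathcal D')$ has $O(m)$ edges. $\Box$

An imitation of large genus thus needs a void that is much larger than $\epsilon$. Small balls centered on a curved surface can enclose thin voids, and we must know that these cannot be long. The proof is in Appendix A.

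**Lemma 3.6.** *There is an absolute constant $\kappa_0\in(0,1/10)$ with the following property. Let $\mathcal D$ be a finite subset of a surface $\mathcal M$ of reach $\tau$, and let $\epsilon\le\kappa_0\tau$. If all points of a void of $U_\epsilon(\mathcal D)$ are at distance at most $\epsilon$ from $\mathcal M$, then the void has diameter at most $\epsilon$.*

**Proposition 3.7.** *There are absolute constants $g_0,c,C>0$ such that, for every $g\ge g_0$ and every $\Lambda\ge Cg$, some surface $\mathcal M\subset\mathbb R^3$ of genus $g$ satisfies*

$$\operatorname{area}(\mathcal M)/\tau^2\le\Lambda\qquad\text{and}\qquad N(\mathcal M)\ge c\Lambda .$$

*Hence the largest teaching number among surfaces of genus $g$ with $\operatorname{area}/\tau^2\le\Lambda$ is $\Theta(\Lambda)$. In particular, $N$ is unbounded on the surfaces of each fixed genus $g\ge g_0$.*

*Proof.* The surface is a large round sphere with small handles arranged in well-separated groups.

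**Construction.** Let $j$ be a positive integer, to be fixed as an absolute constant, and let $g\ge j$. Put

$$L=10j,\qquad m=\lceil g/j\rceil\le 2g/j,$$

and take any $R\ge100L\sqrt m$. On the sphere $S$ of radius $R$ about the origin, choose $m$ *base points* at mutual distance at least $20L$. Then choose $g$ *sites* on $S$ at mutual distance at least $10$, each within $L$ of a base point. There is room for $j$ sites per base point.

Fix a smoothly embedded plane with one handle, $H\subset\mathbb R^2\times\mathbb R$, that agrees with $\mathbb R^2\times\{0\}$ outside $B(0,1/2)$. For each site, rotate coordinates so that it is $(0,0,R)$. Near it, replace $S$ by the image of $H$ under

$$(u,h)\mapsto\bigl(u,\;h+\sqrt{R^2-|u|^2}\bigr).$$

The resulting surface $\mathcal M$ has genus $g$ and area $O(R^2)$, and agrees with $S$ outside the unit balls about the sites. On $B(0,5)$ the bending maps and their inverses have first and second derivatives bounded independently of $R$. So the reach of $\mathcal M$ is at least an absolute constant $\tau_0\in(0,1)$.

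**Rays.** Suppose that $\mathcal D\subset\mathcal M$ and $U=U_\epsilon(\mathcal D)\simeq\mathcal M$, and let $\Omega$ be the void. If $\epsilon\ge R/100$, then $\operatorname{diam}\Omega=O(\epsilon)$, and Lemma 3.5(b) gives $g=O(1)$. Assume from now on that $\epsilon<R/100$.

Put $r=\epsilon+1$. Then $U$ lies in the shell $R-r<|y|<R+r$. Call a ray from the origin *clear* if it misses the balls of radius $r$ about the sites. A clear ray can meet only those balls of $U$ that are centered on $S$.

For $p\in S$ and a unit vector $v$, the condition $tv\in B(p,\epsilon)$ reads

$$t^2-2t\,v\cdot p+R^2-\epsilon^2<0.$$

The product of the roots is $R^2-\epsilon^2$. So if a ray meets $B(p,\epsilon)$, it does so in an interval containing its point on the sphere $S'$ of radius $\sqrt{R^2-\epsilon^2}$. Consequently,

$$\text{a clear ray misses }U\text{, or meets it in one interval that crosses }S'.\tag{4}$$

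**Case 1: the origin is not in $\Omega$.** Then $\Omega$ lies in the shell. By (4), any point of $F$ on a clear ray is joined within $F$ to the origin or to infinity, so $\Omega$ meets no clear ray. Each point of $\Omega$ is therefore within $3r$ of a site, and within $L+3r$ of a base point. There are three ranges of $\epsilon$.

- If $\epsilon>L$, then $L+3r\le7\epsilon$. Lemma 3.5(b) gives $g=O(m)$.
- If $\kappa_0\tau_0\le\epsilon\le L$, then $L+3r\le7L$. The balls of radius $7L$ about the base points are disjoint, so $\Omega$ lies in one of them. Lemma 3.5(b) gives $g=O\bigl((L/\kappa_0\tau_0)^3\bigr)=O(j^3)$.
- If $\epsilon<\kappa_0\tau_0$, the points at distance greater than $\epsilon$ from $\mathcal M$ form two connected subsets of $F$. One contains the origin and the other is unbounded, so neither meets $\Omega$. Lemmas 3.6 and 3.5(b) give $g=O(1)$.

**Case 2: the origin is in $\Omega$ and $\epsilon>L$.** Now every ray from the origin meets $U$. Let $Z$ be the set of points of $S'$ whose rays miss the balls of radius $3\epsilon$ about the base points. These rays are clear, so $Z\subset U$ by (4). Since $Z$ is a sphere with $m$ open caps removed, $\dim H_1(Z)\le m$.

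Call an edge of $G(\mathcal D)$ *far* if both endpoints are at distance at least $10\epsilon$ from all base points. All but $O(m)$ edges are far. A point $y$ on a far edge lies in the ball about one of its endpoints, and this endpoint is on $S$. The radial segment from $y$ to $S'$ therefore lies in that ball.

This segment ends in $Z$. Indeed, if the ray through $y$ came within $3\epsilon$ of a base point, then $y$ would be within $7\epsilon$ of that base point, whereas its distance is at least $9\epsilon$. So every cycle of far edges is homologous in $U$ to a cycle in $Z$. The cycles of $G(\mathcal D)$ thus span a space of dimension $O(m)$, and Lemma 3.5(a) gives $g=O(m)$.

**Case 3: the origin is in $\Omega$ and $\epsilon\le L$.** Again every ray meets $U$. Each ball subtends a solid angle $O(L^2/R^2)$ at the origin, so $|\mathcal D|\ge c'R^2/L^2$ for an absolute $c'>0$.

**Choice of constants.** Outside Case 3 we have shown that $g\le C_1m$ or $g\le C_1j^3$, where $C_1$ is absolute and does not depend on $j$. Fix $j>2C_1$, so that $C_1m<g$. Then fix $g_0>\max(j,C_1j^3)$. For $g\ge g_0$ only Case 3 can occur, and so $N(\mathcal M)\ge c'R^2/L^2$.

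Finally, $\operatorname{area}(\mathcal M)/\tau^2\le C_2R^2$ for an absolute $C_2$. Take $R=\sqrt{\Lambda/C_2}$, which is admissible when $\Lambda\ge Cg$ and $C$ is large enough. The matching upper bound is that of [NSW]. $\Box$

**Remark 3.8.** The proof uses only the rational cohomology ring of $U$. The Betti numbers alone would not suffice.

Take a regular tetrahedron of small side $s$ standing on $\mathbb R^2\times\{0\}$ at the origin. At one base vertex attach a planar strip of $2g$ equilateral triangles of side $1.1s$, pointing away from the tetrahedron. With $\epsilon=0.6s$, these $2g+5$ points give a wedge of a 2-sphere and $2g$ circles, and this is stable under small perturbations. We may choose $H$ to contain all of the points. As $R\to\infty$, the Betti numbers of $\mathcal M$ can then be conveyed by $2g+5$ points, while its homotopy type needs order $R^2$.

## 4 Conclusions

We asked how far teaching by sample points can be freed from geometry. For spheres it can be freed completely, even for wild embeddings in any codimension. For surfaces of large genus, the bound $49g+2$ has no analogue for a given surface. The dense samples of [NSW] are then optimal in the worst case up to a constant factor, and random samples up to a logarithmic factor.

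The demonstrations in [WGS, Proposition 3.7] use $3g-3$ sequences of at most four points, whatever the geometry. Against that bound, Proposition 3.7 above shows that the advantage of demonstrations over isolated points is unbounded at a fixed genus.

The least genus for which $N$ is unbounded lies between $1$ and $g_0$. Thin tori of revolution are a natural test of whether it equals $1$. It would also be interesting to know which closed manifolds of higher dimension, besides homotopy spheres, have teaching numbers bounded over all embeddings.

## A Voids formed by small balls

We prove Lemma 3.6. The idea is to find where the void is thickest in the normal direction. The simplices above and below that place then prevent it from extending sideways.

Scale so that $\epsilon=1$, and assume that $\kappa=1/\tau$ is sufficiently small. Let $\Omega$ be the void. For $y\in\Omega$, let $n(y)$ be the normal at the point of $\mathcal M$ nearest to $y$. By (2),

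$$|(p-q)\cdot n(y)|\le11\kappa|p-q|\qquad\text{for }p,q\in\mathcal D\cap B(y,5).\tag{5}$$

**Step 1: the thickest place.** The points $y\pm3n(y)$ are at distance at least $2$ from $\mathcal M$, so they lie in $F\setminus\Omega$. By (1), both segments from $y$ to these points meet the shadow $X$.

A point of $X$ within distance $3$ of $y$ is a convex combination of points of $\mathcal D\cap B(y,5)$. So the heights $(p-y)\cdot n(y)$ of these sample points take both signs. By (5), they are all $O(\kappa)$.

Call a pair $(y,x)\in\Omega\times X$ *steep* if

$$|x-y|\le3\qquad\text{and}\qquad|(x-y)\cdot n(y)|\ge|x-y|/2.$$

The steep pairs form a nonempty compact set. Choose one that maximizes $t=|x-y|$. Then $0<t=O(\kappa)$.

Move $y$ to the origin, and choose $n=\pm n(y)$ so that $x\cdot n\ge t/2$. Let $x'$ be a point of $X$ on the segment from $0$ to $-3n$. The pair $(0,x')$ is steep, so

$$|x|,\ |x'|\le t,\qquad(x-x')\cdot n\ge t/2.\tag{6}$$

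We will show that $\Omega$ contains no point $z$ with $|z|=10t$. Since $\Omega$ is connected, this gives $\operatorname{diam}\Omega\le20t\le1$.

Suppose that such a $z$ exists, and put $w=z/|z|$. If $|w\cdot n|\ge0.9$, then $|(x-z)\cdot n|\ge8t$ and $9t\le|x-z|\le11t$. Also $|n(z)-n(0)|\le3\kappa$ by (2). So $(z,x)$ would be a steep pair longer than $t$. Hence $|w\cdot n|<0.9$. Let $u$ be a unit vector orthogonal to $n$ and $w$. Then, for every vector $v$,

$$|v|=O\bigl(|v\cdot n|+|v\cdot w|+|v\cdot u|\bigr).\tag{7}$$

**Step 2: an average bound.** Write $x$ and $x'$ as the means of probability measures $\mu$ and $\mu'$, each supported on the vertices of a simplex of $K$. Let $P\subset B(0,5)$ be the union of the supports. Since $0\in F$, we have $|p|\ge1$ on $P$. Put

$$\delta(p)=|p\cdot w|+|p|^2-1\ge0.$$

The measure $\mu$ is supported in a unit ball, so its variance is at most $1$. Hence $\mathbb E_\mu(|p|^2-1)\le|x|^2\le t^2$. Since $z\in F$, we have $|p-z|\ge1$, that is,

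$$p\cdot w\le\frac{|p|^2-1+100t^2}{20t}.$$

The right side is nonnegative, so the positive part of $p\cdot w$ has mean at most $101t/20$. Also $\mathbb E_\mu(p\cdot w)=x\cdot w\ge-t$. Therefore $\mathbb E_\mu|p\cdot w|\le11.1\,t$. The same holds for $\mu'$, and so

$$\mathbb E_\mu\delta\le12t,\qquad\mathbb E_{\mu'}\delta\le12t.\tag{8}$$

**Step 3: concentration near two points.** Fix a small absolute constant $\eta>0$, with $\kappa$ much smaller than $\eta$. Call $p\in P$ *good* if $\delta(p)\le\eta$. A good point has $p\cdot n=O(\kappa)$, $|p\cdot w|\le\eta$ and $|p|=1+O(\eta)$. It is therefore within $O(\eta)$ of $u$ or of $-u$. This divides the good points into two classes.

By (8), the good points carry $\mu$-mass at least $1-12t/\eta$. The mean of $\mu$ has length $O(\kappa)$, so both classes are nonempty.

Let $p,q$ be in the same class, and put $v=p-q$. Then

$$|v\cdot n|\le11\kappa|v|,\qquad|v\cdot w|\le\delta(p)+\delta(q),\qquad|v\cdot(p+q)|=\bigl||p|^2-|q|^2\bigr|\le\delta(p)+\delta(q).$$

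Since $p+q=\pm2u+O(\eta)$, (7) gives $|v|\le O(\delta(p)+\delta(q))+O(\eta)|v|$. For small enough $\eta$, it follows that $|v|=O(\delta(p)+\delta(q))$.

Let $p_+$ and $p_-$ minimize $\delta$ in their respective classes. Then

$$\operatorname{dist}(p,\{p_+,p_-\})=O(\delta(p))\qquad\text{for all }p\in P.\tag{9}$$

For good points this was just shown. For the others, the distance is at most $10\le10\,\delta(p)/\eta$.

**Step 4: the contradiction.** Define the affine function

$$\ell(v)=(v-p_+)\cdot(n-\gamma u),\qquad\text{where }\gamma=\frac{(p_--p_+)\cdot n}{(p_--p_+)\cdot u}.$$

It vanishes at $p_+$ and $p_-$. By (5), $\gamma=O(\kappa)$ and $\ell$ is $O(\kappa)$-Lipschitz on $P$. So (9) gives $|\ell(p)|=O(\kappa\,\delta(p))$ on $P$. Averaging and using (8), both $\ell(x)$ and $\ell(x')$ are $O(\kappa t)$. But (6) gives

$$\ell(x)-\ell(x')\ge t/2-2|\gamma|t.$$

Since $t>0$, this is impossible when $\kappa$ is below an absolute constant $\kappa_0$. $\Box$
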